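# NEWTON'S METHOD FOR DIRECT PREFERENCE OPTIMIZATION: THE SHARP RADIUS OF QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct preference optimization (DPO) fits the scores of $K$ responses to weighted pairwise comparisons. Newton's method for this problem is known to converge quadratically near a minimizer, but the available neighborhoods are either unspecified or shrink with the spectral gap of the comparison graph. We determine, up to absolute constants, the largest radius that is valid for all graphs and all weights. If the fitted preference probabilities lie within $c$ of $\frac12$, this radius, measured by the largest error in a compared reward difference, is of order $\min\{(cK)^{-1/2},K^{-1/3}\}$. Inside it, $t$ full Newton steps give every reward difference to accuracy $2^{-2^{t-1}}$. At a constant multiple of it, the method can diverge on a cycle with noiseless data. The proof constructs a norm on the edges of an electrical network that controls the operation of solving a Laplacian system and squaring the resulting voltage differences. We also obtain a computable convergence test, and a neighborhood of the same order for the regularized Newton direction that does not depend on the size of the regularization.

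## 1 INTRODUCTION

Pairwise preferences are a principal source of supervision in the alignment of language models. Direct preference optimization (DPO) (Rafailov et al., 2023) learns from them by treating scaled log-probability ratios as rewards in a Bradley–Terry model (Bradley & Terry, 1952). For a fixed prompt, the resulting problem lives on a *comparison graph*, whose vertices are the responses and whose weighted edges are the compared pairs.

This graph governs the speed of first-order methods. Gradient descent has a linear rate that depends on its condition number (Chandran et al., 2025), and the quadratically convergent samplers of Shi et al. (2025) need the graph to be complete. Anonymous (2026) proposed Newton and regularized Newton directions instead, under the name PDPO. Their main convergence result, Theorem 6.1 of that paper, gives a local quadratic rate on every connected graph, with a leading constant free of the condition number.

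That theorem leaves its neighborhood and its cubic remainder unspecified, and both may depend on the graph. It therefore does not bound the number of iterations independently of the conditioning. The elementary way to obtain such a bound is to track the largest error $\delta$ on an edge. By the maximum principle, one step turns $\delta$ into $O(K\delta^2)$, which gives a radius of order $1/K$. The factor $K$ can occur, so a larger radius requires control of the whole trajectory. We show that this factor is paid only once.

**Contributions.** We prove three groups of results.

Firstly, we construct a norm on the edges of any weighted graph in which a Laplacian solve followed by squaring satisfies a quadratic bound with constant $2$ (Proposition 4.1). It yields entrywise quadratic convergence, with no remainder term, from an explicit region (Theorem 5.1). For all graphs and weights, this region contains every point whose edge errors are at most $1/(4\sqrt K)$. A variant can be checked from the first Newton step and also certifies that a minimizer exists (Proposition 5.2).

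Secondly, we show that the radius is optimal up to a constant, jointly in $K$ and in the strength of the preferences (Theorem 5.3). This determines the weight-uniform radius for all six graph families studied by Anonymous (2026); see Corollary 5.4. It also identifies $K^{-1/3}$ as the critical size of the reward differences when the method starts from the reference policy.

Finally, we treat the regularized direction of PDPO with constant or geometrically decreasing regularization. Its neighborhood has the same order and depends on neither the weights nor the initial regularization (Theorem 6.1).

## 2 RELATED WORK

We discuss convergence results for preference models, followed by the general theory and the origins of our technique.

**Preference optimization on graphs.** The closest work is Anonymous (2026), whose setting and updates we adopt. Han et al. (2026a) analyzed the convergence of Zermelo-type iterations for the Bradley–Terry likelihood. Chen (2023) used effective resistances and a preconditioned gradient iteration to bound the entrywise statistical error of the maximum likelihood estimator. Han et al. (2026b) and Yang & Ma (2026) obtained such bounds on general graphs under a condition on the spectral gap. These three works concern estimation from random outcomes, whereas our statements are deterministic and require no lower bound on the gap. For a related network model, Perry & Wolfe (2012) applied the Newton–Kantorovich theorem in the maximum norm.

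**Newton methods and quadratic estimates.** Bach (2010), Sun & Tran-Dinh (2019) and Doikov (2023) gave explicit regions of quadratic convergence for function classes containing the logistic loss. Their conditions compare the Newton decrement or the gradient with the smallest Hessian eigenvalue. Already for two edges of weights $1$ and $\eta$, the radius so certified tends to zero with $\eta$. Trust regions and gradient regularization give global linear rates in objective value (Cohen et al., 2017; Karimireddy et al., 2018; Doikov, 2023). Those results modify the step and complement ours.

Our argument uses the classical energy estimate for bounded martingales, as applied by Tevzadze (2008) to quadratic backward equations. The strategy of choosing a norm that is preserved by a quadratic map follows Koch & Tataru (2001). Lee & Sidford (2014) used leverage-type weights to replace the number of edges by the number of vertices in interior-point bounds. The new ingredient here is to combine the energy estimates for all choices of a grounded vertex into one norm, which removes the dependence on hitting times and hence on the weights.

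## 3 PRELIMINARIES: DPO AND THE NEWTON STEP

Fix a prompt with responses $\mathcal Y=\{1,\dots,K\}$, where $K\ge2$. Let $u\in\mathbb R^K$ collect the log-ratios of the policy to the reference policy, so that $u=0$ is the reference policy. As in the convergence analysis of Anonymous (2026), $u$ is the optimization variable and the comparison graph $\mathcal G=(\mathcal Y,\mathcal E)$ is connected.

Orient each compared pair as $e=(i,j)$. Let $n_e>0$ be its total weight and $p_e\in[0,1]$ the fraction of that weight favoring $i$. Put $b_e=\mathbf e_i-\mathbf e_j$, and let $B$ have rows $b_e^\top$. For $\beta>0$, the reward difference on $e$ is $m_e(u)=\beta b_e^\top u$, and the DPO loss is

$$\mathcal L(u)=\sum_{e\in\mathcal E}n_e\big[\log(1+\mathrm e^{m_e(u)})-p_em_e(u)\big].$$

With $\sigma(x)=1/(1+\mathrm e^{-x})$ and $\omega=\sigma(1-\sigma)$, we have

$$\nabla\mathcal L=\beta\sum_en_e[\sigma(m_e)-p_e]b_e,\qquad \nabla^2\mathcal L=\beta^2\sum_en_e\omega(m_e)b_eb_e^\top .$$

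The Hessian has kernel $\operatorname{span}\{\mathbf 1\}$, and the Newton step is

$$u^+=u-(\nabla^2\mathcal L(u))^\dagger\nabla\mathcal L(u).\tag{1}$$

Convergence is understood modulo $\mathbf 1$. Products, squares, absolute values and inequalities of vectors are entrywise. We write $\operatorname{osc}(h)=\max_ih_i-\min_ih_i$.

Given a minimizer $u^\star$, set $m_e^\star=m_e(u^\star)$ and $\|h\|_\star^2=h^\top\nabla^2\mathcal L(u^\star)h$, and define

$$\Delta_e=m_e(u)-m_e^\star,\qquad \delta(u)=\max_e|\Delta_e|,\qquad c_\star=\max_e\big|\sigma(m_e^\star)-\tfrac12\big|\le\tfrac12 .$$

The quantity $\beta\operatorname{osc}(u-u^\star)\ge\delta(u)$ is the largest error over all pairs, whether compared or not. Theorem 6.1 of Anonymous (2026) states that, on some neighborhood of $u^\star$,

$$\|u^+-u^\star\|_\star\le c_\star\,\delta(u)\,\|u-u^\star\|_\star+O(\|u-u^\star\|^3).\tag{2}$$

## 4 GEOMETRY OF THE COMPARISON GRAPH: A NORM FOR SQUARED ERRORS

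Give the edges arbitrary conductances $w_e>0$, and define

$$W=\operatorname{diag}(w_e),\qquad H=B^\top WB,\qquad T=H^\dagger B^\top W,\qquad \ell_e=w_eb_e^\top H^\dagger b_e .$$

The vector $T\psi$ is the weighted least-squares fit of vertex scores to edge data $\psi\in\mathbb R^{\mathcal E}$, and it satisfies $HT\psi=B^\top W\psi$. The numbers $\ell_e$ are the *leverage scores*. They obey Foster's identity

$$\sum_e\ell_e=\operatorname{tr}(H^\dagger H)=K-1.\tag{3}$$

To leading order, a Newton step squares the edge errors, multiplies them by bounded coefficients, and applies $BT$. The following norm controls this operation.

**Proposition 4.1.** *For every connected graph and all positive conductances, there is a norm $N$ on $\mathbb R^{\mathcal E}$ with the following properties.*

1. *If $|\psi|\le|\phi|$, then $N(\psi)\le N(\phi)$. Moreover, $N(xy)^2\le N(x^2)N(y^2)$.*
2. $\operatorname{osc}(T\psi)\le N(\psi)\le\sum_e\ell_e|\psi_e|$.
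3. $N\big((BT\psi)^2\big)\le2N(\psi)^2$.

*Proof.* See Section A. □

The size of the graph will enter only when property 2 and (3) are used to bound the norm of the initial error. All later steps use property 3, whose constant is absolute.

## 5 THE NEWTON STEP: SHARP RADIUS OF QUADRATIC CONVERGENCE

### 5.1 Convergence for arbitrary weights

Let $\ell_e$ be the leverage scores for $w_e=n_e\omega(m_e^\star)$. Define

$$S(u)=\sum_e\ell_e\,(c_\star+|\Delta_e|)\,\Delta_e^2,\qquad \rho(K,c)=\min\big\{(cK)^{-1/2},\,K^{-1/3}\big\},$$

with $\rho(K,0)=K^{-1/3}$.

**Theorem 5.1** (Quadratic convergence, uniformly in the weights)**.** *Let $u^\star$ be a minimizer of $\mathcal L$.*

*(a) For every $u\in\mathbb R^K$, with $\delta=\delta(u)$, the step (1) satisfies*

$$\|u^+-u^\star\|_\star\le\mathrm e^{2\delta}\Big(c_\star+\frac\delta6\Big)\,\delta\,\|u-u^\star\|_\star .\tag{4}$$

*(b) If $\delta(u^0)\le\frac14$ and $S(u^0)\le\frac1{20}$, then the Newton iterates satisfy, for all $t\ge1$,*

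$$\delta(u^t)\le\beta\operatorname{osc}(u^t-u^\star)\le\tfrac3{10}\big(10\,S(u^0)\big)^{2^{t-1}}\le2^{-2^{t-1}}.\tag{5}$$

*(c) The hypotheses of (b) hold if $\delta(u^0)\le\rho(K,c_\star)/5$. They also hold if $\delta(u^0)\le1/(4\sqrt K)$.*

*Proof.* See Section B.2. □

Part (a) is a routine exact form of (2). The main content is in (b) and (c): from the stated region, $1+\lceil\log_2\log_2(1/\zeta)\rceil$ steps give every reward difference to accuracy $\zeta\le\frac12$. This includes responses whose comparisons have arbitrarily small weight and which $\|\cdot\|_\star$ barely measures. The data need not follow a Bradley–Terry model, and no bound on the rewards is assumed.

The hypothesis can be replaced by one that is computable at the starting point.

**Proposition 5.2.** *Let $u^0\in\mathbb R^K$ be arbitrary, let $y=\beta B(u^1-u^0)$, and let $\ell_e^0$ be the leverage scores for $w_e=n_e\omega(m_e(u^0))$. Suppose that*

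$$\|y\|_\infty\le\tfrac18,\qquad \nu:=\Big(\sum_e\ell_e^0y_e^2\Big)^{1/2}\le\tfrac18 .$$

*Then a minimizer $u^\star$ exists, and $\beta\operatorname{osc}(u^t-u^\star)\le(2\nu)^{2^t}$ for all $t\ge1$. In particular, $\|y\|_\infty\le1/(8\sqrt K)$ suffices.*

*Proof.* See Section B.3. □

### 5.2 Divergence beyond the radius

Call an instance *noiseless* if $p_e=\sigma(m_e^\star)$ on every edge.

**Theorem 5.3** (Divergence)**.** *Let $K\ge10^6$. On the cycle with $K$ responses, there are noiseless instances of each of the following kinds for which the Newton iterates satisfy $\delta(u^t)\to\infty$.*

*(a) For any prescribed $c\in[0,\frac12]$: $\beta\operatorname{osc}(u^\star)\le c$, hence $c_\star\le c/4$, and $\beta\operatorname{osc}(u^0-u^\star)\le29\,\rho(K,c)$.*

*(b) The start is $u^0=0$, and $\beta\operatorname{osc}(u^\star)\le12K^{-1/3}$.*

*Proof.* See Section B.4. □

Part (b) is also sharp. If $\max_e|m_e^\star|\le K^{-1/3}/4$, then $c_\star\le\delta(0)/4$, so $S(0)\le\frac54K\delta(0)^3<\frac1{20}$. Theorem 5.1 then applies from the reference policy on every graph. Rewards in $[0,1]$, which suffice for Shi et al. (2025) on the complete graph, thus do not suffice for Newton's method on general weighted graphs.

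We next fix the pairs that may be compared. For a connected graph $\mathcal G$ and $c\in[0,\frac12]$, consider all instances whose comparison graph is a connected spanning subgraph of $\mathcal G$ and which have a minimizer with $c_\star\le c$. Let $R(\mathcal G,c)$ be the supremum of all $R$ such that Newton's method converges on each of them whenever $\delta(u^0)\le R$. Recall that a *block* is a maximal 2-connected subgraph or a bridge.

**Corollary 5.4.** *Let $K_{\rm b}$ be the largest number of vertices in a block of $\mathcal G$. Let $K_{\rm c}$ be the length of its longest cycle, with $K_{\rm c}=2$ for a tree. Then*

$$\tfrac15\,\rho(K_{\rm b},c)\le R(\mathcal G,c)\le3000\,\rho(K_{\rm c},c).$$

*Proof.* See Section B.5. □

Consequently, the radius is $\Theta(1)$ for paths and stars, however large their condition numbers. It is $\Theta(\rho(K,c))$ for cycles, complete graphs and barbells. The same holds with high probability for random 3-regular graphs, since they are Hamiltonian with probability tending to one (Robinson & Wormald, 1992).

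## 6 THE REGULARIZED NEWTON STEP

The preconditioned direction of PDPO gives the iteration

$$u^t=u^{t-1}-\big(\nabla^2\mathcal L(u^{t-1})+\gamma_tI\big)^{-1}\nabla\mathcal L(u^{t-1}),\qquad t\ge1.\tag{6}$$

When $\gamma_t$ exceeds the spectral gap, (6) is not a small perturbation of (1), and nonlinear errors may accumulate over many steps. A version of Proposition 4.1 for whole trajectories bounds their total effect.

**Theorem 6.1** (A neighborhood independent of the regularization)**.** *Let $q\ge1$, and let $\gamma_t>0$ satisfy $\gamma_t/q\le\gamma_{t+1}\le\gamma_t$. Let $u^\star$ be a minimizer, shifted so that $\mathbf 1^\top(u^0-u^\star)=0$, and suppose that*

$$a:=\beta\operatorname{osc}(u^0-u^\star)+S(u^0)\le\frac1{400q}.$$

*Then the iterates (6) satisfy $\beta\operatorname{osc}(u^t-u^\star)\le12a$ for all $t$. Moreover, let $\lambda_2$ be the smallest positive eigenvalue of $\nabla^2\mathcal L(u^\star)$, and put $E_t=\|u^t-u^\star\|_\star^2+\gamma_{t+1}\|u^t-u^\star\|_2^2$. Then*

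$$E_t\le\frac{\gamma_t+\delta(u^{t-1})\lambda_2}{\gamma_t+\lambda_2}\,E_{t-1}.\tag{7}$$

*Hence the iterates converge linearly, and superlinearly if $\gamma_t\to0$. The hypothesis holds whenever $\beta\operatorname{osc}(u^0-u^\star)\le\rho(K,c_\star)/(500q)$.*

*Proof.* See Section C. □

The spectral gap appears in the rate, as it does even for a quadratic loss, but it does not affect the neighborhood. For fixed $q$, the order of the radius is optimal among guarantees whose error bound is uniform in $\gamma_1$. Indeed, each iterate of (6) tends to the corresponding Newton iterate as $\gamma_1\to0$, so no such bound holds on the instances of Theorem 5.3(a).

## 7 CONCLUSION AND PERSPECTIVE

Uniformly over comparison graphs and weights, the radius of quadratic convergence of Newton's method for DPO has order $\min\{(c_\star K)^{-1/2},K^{-1/3}\}$. With $c_\star$ replaced by $\frac12$, the convergence proofs apply to any objective $\sum_eF_e(m_e)$ with $F_e\in C^3$, $F_e''>0$ and $|F_e'''|\le F_e''$. This class includes the usual matrix-scaling objective.

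Our results concern exact directions in the score variables. They do not cover sampling noise or a neural parameterization, and the constants have not been optimized. The two bounds in Corollary 5.4 differ when a large block contains only short cycles, and we leave open whether the longest cycle alone determines the radius.

## A PROOF FOR THE GEOMETRY OF THE COMPARISON GRAPH

This section proves Proposition 4.1. For $\psi\in\mathbb R^{\mathcal E}$, define the vertex function $(\Gamma\psi)_i=\sum_{e\ni i}w_e|\psi_e|$. For every $h\in\mathbb R^K$,

$$|B^\top W\psi|\le\Gamma\psi,\qquad \Gamma\big((Bh)^2\big)=2h\,(Hh)-H(h^2).\tag{8}$$

The identity follows by summing $(h_i-h_j)^2=2h_i(h_i-h_j)-(h_i^2-h_j^2)$ over the neighbors $j$ of $i$, with the edge weights.

For a vertex $r$ and $f\in\mathbb R^K$, let $G_rf$ be the unique $g$ with $g_r=0$ and $(Hg)_i=f_i$ for all $i\ne r$. The map $G_r$ is linear and ignores $f_r$. It preserves order by the maximum principle. Therefore

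$$N_r(\psi):=\|G_r\Gamma\psi\|_\infty$$

is a norm that is monotone in $|\psi|$. We show that each $N_r$ is stable under solving and squaring, and that data on a single edge are controlled by grounding an endpoint of that edge.

*Proof of Proposition 4.1.* Define

$$N(\psi)=\inf\Big\{\sum_e\ell_e|\psi^{(0)}_e|+2\sum_{r=1}^KN_r(\psi^{(r)})\;:\;\psi=\psi^{(0)}+\sum_{r=1}^K\psi^{(r)}\Big\}.\tag{9}$$

This is an infimal convolution of finitely many norms on a finite-dimensional space, so it is a norm. It is at most $\sum_e\ell_e|\psi_e|$, and at most $2N_r(\psi)$ for each $r$.

If $|\psi|\le|\phi|$, write $\psi=\alpha\phi$ with a vector $|\alpha|\le1$. Multiplying a decomposition of $\phi$ by $\alpha$ shows that $N(\psi)\le N(\phi)$. Applying this to $|xy|\le(\lambda x^2+y^2/\lambda)/2$ and optimizing over $\lambda>0$ proves property 1. It follows that $\|x\|_N:=N(x^2)^{1/2}$ satisfies the triangle inequality.

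*Data measured at a root.* Fix $r$ and $\psi$, and shift $h=T\psi$ so that $h_r=0$. Then $h=G_r(B^\top W\psi)$, so $|h|\le G_r\Gamma\psi\le N_r(\psi)$. Since $h^2$ vanishes at $r$, (8) gives

$$G_r\Gamma\big((Bh)^2\big)=2G_r\big(h\,(Hh)\big)-h^2\le2N_r(\psi)\,G_r\Gamma\psi\le2N_r(\psi)^2 .$$

Using $N\le2N_r$, we obtain

$$\operatorname{osc}(T\psi)\le2N_r(\psi),\qquad\|BT\psi\|_N\le2N_r(\psi).\tag{10}$$

*Data on one edge.* Let $\mathbb 1_e$ be the indicator of $e=(i,j)$, and shift $h=T\mathbb 1_e$ so that $h_j=0$. Then $Hh=w_eb_e$ and $h_i=\ell_e$. Since $h$ is harmonic outside $\{i,j\}$, we have $0\le h\le\ell_e$. At every vertex other than $j$, we also have $h\,(Hh)=\ell_eHh$. By (8),

$$G_j\Gamma\big((Bh)^2\big)=2\ell_eh-h^2\le\ell_e^2 .$$

Using $N\le2N_j$, we obtain

$$\operatorname{osc}(T\mathbb 1_e)=\ell_e,\qquad\|BT\mathbb 1_e\|_N\le\sqrt2\,\ell_e.\tag{11}$$

*General data.* Take a decomposition in (9) with cost $\mu$, and expand $\psi^{(0)}=\sum_e\psi_e^{(0)}\mathbb 1_e$. The triangle inequalities, together with (10) and (11), give $\operatorname{osc}(T\psi)\le\mu$ and $\|BT\psi\|_N\le\sqrt2\,\mu$. Taking the infimum completes the proof of properties 2 and 3. □

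## B PROOFS FOR THE NEWTON STEP

In the remaining proofs we take $\beta=1$. The substitution $u\mapsto\beta u$ preserves the Newton iteration and divides both $\gamma_t$ and $\lambda_2$ by $\beta^2$, so this loses no generality. Unless stated otherwise, $w_e=n_e\omega(m_e^\star)$ and $\epsilon=u-u^\star$. Thus $H=\nabla^2\mathcal L(u^\star)$ and $\Delta=B\epsilon$.

### B.1 Preliminaries

Define the edge vectors

$$\theta_e=\frac{\omega(m_e)}{\omega(m_e^\star)}-1,\qquad \psi_e=\frac{\omega(m_e)\Delta_e-\sigma(m_e)+\sigma(m_e^\star)}{\omega(m_e^\star)},\qquad v_e=(c_\star+|\Delta_e|)\Delta_e^2 .$$

Let $u^+$ result from a step with regularization $\gamma\ge0$. Since $\nabla\mathcal L(u^\star)=0$,

$$(\nabla^2\mathcal L(u)+\gamma I)\epsilon^+=\gamma\epsilon+B^\top W\psi.\tag{12}$$

Since $\nabla^2\mathcal L(u)=B^\top W\operatorname{diag}(1+\theta)B$, this is equivalent to

$$(H+\gamma I)\epsilon^+=\gamma\epsilon+B^\top W(\psi-\theta\Delta^+).\tag{13}$$

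The second form lets us use the same network at every step.

**Lemma B.1.** *On every edge,*

$$1+\theta_e\ge\mathrm e^{-|\Delta_e|},\qquad|\psi_e|\le\mathrm e^{|\Delta_e|}\Delta_e^2\min\Big\{\frac12,\;c_\star+\frac{|\Delta_e|}6\Big\}.$$

*If $|\Delta_e|\le\frac14$, then $|\psi_e|\le1.3v_e$ and $\theta_e^2\le\min\{1.3\Delta_e^2,\,2.6v_e\}$.*

*Proof.* Let $f(x)=\log\omega(m_e^\star+x)-\log\omega(m_e^\star)$. Then $f'(x)=1-2\sigma(m_e^\star+x)$ and $|f''|\le\frac12$. Hence $|f'(x)|\le\min\{1,2c_\star+|x|/2\}$. The definition of $\theta_e$ and an integration by parts give

$$\theta_e=\mathrm e^{f(\Delta_e)}-1,\qquad\psi_e=\int_0^{\Delta_e}xf'(x)\mathrm e^{f(x)}\,dx.\tag{14}$$

These formulas imply the first two bounds. For the others, use $\mathrm e^{1/4}<1.3$, the inequality $(\mathrm e^s-1)^2\le1.3s^2$ for $|s|\le\frac14$, and $f(\Delta_e)^2\le\Delta_e^2\min\{1,2c_\star+|\Delta_e|/2\}$. □

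### B.2 Quadratic convergence

The proof shows that $N(v)$ is squared at each step, up to an absolute constant.

*Proof of Theorem 5.1.* (a) Take the inner product of (12), for $\gamma=0$, with $\epsilon^+$. Lemma B.1 and the Cauchy–Schwarz inequality give

$$\mathrm e^{-\delta}\|\epsilon^+\|_\star^2\le\sum_ew_e\Delta_e^+\psi_e\le\mathrm e^\delta\Big(c_\star+\frac\delta6\Big)\delta\,\|\epsilon^+\|_\star\|\epsilon\|_\star ,$$

which proves (4).

(b) Let a superscript $t$ denote evaluation at $u^t$, and set $s_t=N(v^t)$. Then $s_0\le S(u^0)$. Suppose that $\delta(u^t)\le\frac14$ and $s_t\le\frac1{20}$. Put $\phi=\psi^t-\theta^t\Delta^{t+1}$ and $\mu=N(\phi)$. By (13), $\epsilon^{t+1}$ equals $T\phi$ up to a constant. Proposition 4.1 therefore gives

$$\operatorname{osc}(\epsilon^{t+1})\le\mu,\qquad\|\Delta^{t+1}\|_N\le\sqrt2\,\mu .$$

By Lemma B.1 and property 1 of the norm,

$$\mu\le N(\psi^t)+\|\theta^t\|_N\|\Delta^{t+1}\|_N\le1.3s_t+\sqrt{5.2s_t}\,\mu\le1.3s_t+0.51\mu .$$

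Thus $\mu\le2.7s_t\le0.135$, and in particular $\delta(u^{t+1})\le\frac14$. Moreover,

$$s_{t+1}\le(c_\star+\mu)\,\|\Delta^{t+1}\|_N^2\le0.635\cdot2\cdot(2.7s_t)^2\le10s_t^2\le\tfrac1{20}.$$

By induction, $10s_t\le(10S(u^0))^{2^t}$ and $\operatorname{osc}(\epsilon^{t+1})\le2.7s_t$ for all $t\ge0$. This proves (5).

(c) Write $\delta=\delta(u^0)$. Both conditions imply $\delta\le\frac14$, and (3) gives $S(u^0)\le K(c_\star+\delta)\delta^2$. Under the first condition this is at most $\frac1{25}+\frac1{125}$. Under the second it is at most $\frac3{64}$. Both numbers are below $\frac1{20}$. □

### B.3 The computable test

We now fix the network at the initial point and track the steps in place of the errors.

*Proof of Proposition 5.2.* Use the conductances $w_e=n_e\omega(m_e(u^0))$. Define

$$d^t=u^{t+1}-u^t,\qquad y^t=Bd^t,\qquad x^t=B(u^t-u^0),\qquad\nu_t=\|y^t\|_N .$$

Then $\nu_0\le\nu$. We prove by induction that

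$$\max\{\nu_t,\operatorname{osc}(d^t)\}\le\tfrac12(2\nu)^{2^t}\qquad(t\ge1).\tag{15}$$

The right-hand sides sum to less than $\frac18$. Hence, if (15) holds at all indices from $1$ to $t-1$, then $\|x^s\|_\infty\le\frac14$ and $\|x^s\|_N\le\frac14$ for all $s\le t$.

The Newton equation at $u^{t-1}$, Taylor's theorem and $|\omega'|\le\omega$ give

$$\nabla\mathcal L(u^t)=B^\top W\chi,\qquad|\chi|\le\tfrac12\mathrm e^{1/4}(y^{t-1})^2\le0.65\,(y^{t-1})^2 .$$

Set $\vartheta_e=\omega(m_e(u^t))/\omega(m_e(u^0))-1$. As in Lemma B.1, $\vartheta^2\le1.3(x^t)^2$. The Newton equation at $u^t$ reads $Hd^t=-B^\top W(\chi+\vartheta y^t)$. For $\mu=N(\chi+\vartheta y^t)$, Proposition 4.1 gives $\operatorname{osc}(d^t)\le\mu$, $\nu_t\le\sqrt2\mu$, and

$$\mu\le0.65\,\nu_{t-1}^2+\tfrac14\sqrt{2.6}\,\mu .$$

Thus $\mu\le1.1\nu_{t-1}^2$. Both quantities in (15) are then at most $2\nu_{t-1}^2$, which closes the induction.

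Each $d^t$ has mean zero, so $\|d^t\|_\infty\le\operatorname{osc}(d^t)$ and the iterates converge to some $u^\star$. Since $\nabla\mathcal L(u^t)=-\nabla^2\mathcal L(u^t)d^t\to0$, the limit is a minimizer. Summing (15) from $t$ onward gives the error bound, and the last assertion follows from (3). □

### B.4 Divergence on a cycle

Small errors on a long path accumulate in the first step. They push one weakly attached response into the flat part of the logistic function, from which its Newton steps overshoot by increasing amounts.

*Proof of Theorem 5.3.* Let $k=K-2$ and $\eta=1/(50k^2)$. Name the vertices $0,1,\dots,k,z$. The path edges $(j,j-1)$ have weight $1$, and the edges $(z,0)$ and $(z,k)$ have weights $\eta$ and $2\eta$. Both $u^\star$ and $u^0$ will vanish at $0,k,z$. We set $p_e=\sigma(m_e^\star)$, so that $u^\star$ is a minimizer.

For a path edge, let

$$\Phi_e=\Delta_e-\frac{\sigma(m_e)-\sigma(m_e^\star)}{\omega(m_e)}=\frac{\psi_e}{1+\theta_e}.$$

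This is the error after a Newton step on that edge alone. By Lemma B.1, $|\Phi_e|\le\Delta_e^2$ when $|\Delta_e|\le\frac14$. All sums over $e$ in this proof run over path edges.

*Step 1: the data.* We arrange that

$$|m_e^\star|\le\tfrac12,\qquad|\Delta_e^0|\le\tfrac14,\qquad\Big|\sum_e\Phi_e^0\Big|\ge19,\qquad\sum_e(\Phi_e^0)^2\le\tfrac12.\tag{16}$$

Put $g=800/K\le0.0008$. The path begins with $\lceil190/g\rceil$ identical groups of four edges. They fit because $0.95K+4\le k$. On the remaining edges, $m_e^\star=\Delta_e^0=0$. We use $\tanh(s/2)\ge0.47s$ for $0\le s\le\frac34$, which follows from concavity.

For (a), choose $\delta>0$ with $\delta^2(c+\delta)=g$. Then $\delta\le0.1$ and $\delta\le29\rho(K,c)$. In each group set

$$m^\star=(c,-c,0,0),\qquad\Delta^0=(\delta,0,-\delta/2,-\delta/2).$$

Since $\omega$ decreases on $[0,\infty)$, formula (14) gives, on the first edge,

$$-\Phi_e^0=\int_0^\delta x\tanh\Big(\frac{c+x}2\Big)\frac{\omega(c+x)}{\omega(c+\delta)}\,dx\ge0.47\Big(\frac{c\delta^2}2+\frac{\delta^3}3\Big).$$

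On this edge we also have $|\Phi_e^0|\le\mathrm e^{2\delta}(c/4+\delta/6)\delta^2\le g$. The second edge contributes zero. Each of the last two contributes $\sinh(\delta/2)-\delta/2\in[0,\delta^3/40]$. The sum over a group is therefore at most $-g/10$.

For (b), choose $\delta^3=2g$. Then $\delta\le12K^{-1/3}\le0.12$. In each group set $m^\star=(\delta,-\delta/2,-\delta/2,0)$, and take $u^0=0$. Now $\Phi_e^0=2\tanh(m_e^\star/2)-m_e^\star$, which has modulus at most $\delta^3/12\le g$. The sum over a group is

$$2\tanh(\delta/2)-4\tanh(\delta/4)=-2\tanh(\delta/2)\tanh^2(\delta/4)\le-\delta^3/20=-g/10 .$$

In both cases, $m^\star$ and $\Delta^0$ sum to zero over each group. This gives the required values at $0,k,z$ and the oscillation bounds in the theorem. Each group has at most three nonzero $\Phi_e^0$, so $\sum_e(\Phi_e^0)^2\le3(190+g)g\le\frac12$. Hence (16) holds.

*Step 2: the path stays close to its optimum.* Write

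$$D=\sum_e\Delta_e,\qquad x=\epsilon_z-\epsilon_0,\qquad y=\epsilon_z-\epsilon_k=x-D,\qquad\tau=\sigma-\tfrac12 .$$

The Newton equation says that the edge flow $n_e[\sigma(m_e)-p_e+\omega(m_e)(m_e^+-m_e)]$ is conserved at every vertex. Conservation at $z$ gives

$$x^+-x=\frac{2\omega(y)(D^+-D)-\tau(x)-2\tau(y)}{\omega(x)+2\omega(y)}.\tag{17}$$

All path edges carry the same flow $J=-\eta[\tau(x)+\omega(x)(x^+-x)]$, and

$$\Delta_e^+=\Phi_e+J/\omega(m_e).$$

From (17), $|\tau|\le\frac12$ and $\omega\le\frac14$, we get $|J|\le\eta(2+|D^+-D|/4)$, whatever the value of $x$.

Suppose that all path errors are at most $\frac14$. Then $|m_e|\le\frac34$, so $\omega(m_e)\ge\frac15$ and $|D^+-D|\le k/2+5k|J|$. It follows that $|J|\le\eta(4+k/4)\le\eta k$. Therefore

$$|\Delta_e^+-\Phi_e|\le\frac1{10k},\qquad|\Delta_e^+|\le\Delta_e^2+\frac1{10k}\le\frac14.\tag{18}$$

By induction, (18) holds at every step. Together with (16), it gives $|D_1|\ge18$, where subscripts on $D,x,y$ denote time. After two steps, the sum of the absolute path errors is at most $(1/\sqrt2+0.1)^2+0.1\le1$. A sum at most $1$ is followed by a sum at most $\frac14+\frac1{10}$. Hence $|D_t|\le1$ for all $t\ge2$.

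*Step 3: the response $z$ escapes.* Equation (17) is unchanged when $x,y,D$ all change sign, so we may assume $D_1=3d$ with $d\ge6$. Since $x_0=y_0=D_0=0$, we have $x_1=2d$ and $y_1=-d$. Using $\omega(s)\le\mathrm e^{-|s|}$ and $2\tau(d)-\tau(2d)\ge0.49$ in (17) gives

$$x_2\ge2d-(3d+1)+0.49\,\mathrm e^d/3\ge10 .$$

If $t\ge2$ and $|x_t|\ge10$, then $y_t$ has the sign of $x_t$ and $|y_t|\ge|x_t|-1$. Equation (17) now yields

$$|x_{t+1}|\ge0.49\,\mathrm e^{|x_t|-1}-|x_t|-2\ge2|x_t| .$$

Thus $\delta(u^t)\ge|x_t|\to\infty$. □

### B.5 The radius of a given graph

*Proof of Corollary 5.4.* The blocks partition the edges, and every cycle lies in one block. The space of vectors $(m_e(u))_e$ is therefore the direct product of the corresponding spaces for the blocks. The loss and its quadratic model are sums over these factors, so Newton's method acts on each block separately. Every block of a subgraph of $\mathcal G$ has at most $K_{\rm b}$ vertices. Applying Theorem 5.1 to each block gives the lower bound.

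If $K_{\rm c}\ge10^6$, place the instance of Theorem 5.3(a) on a longest cycle. Attach the other vertices by a forest of edges of $\mathcal G$ with $p_e=\frac12$ and zero initial error. The cycle is a block of this subgraph, so the iteration still diverges.

If $K_{\rm c}<10^6$, take a spanning tree with all $p_e=\frac12$ and initial error $3$ on one edge. On that edge the Newton map is $x\mapsto x-\sinh x$, which at least doubles $|x|$ when $|x|\ge3$. Since $\rho(K_{\rm c},c)\ge K_{\rm c}^{-1/2}\ge10^{-3}$, the upper bound follows in this case too. □

## C PROOFS FOR THE REGULARIZED NEWTON STEP

This section first extends the norm to sequences and then proves Theorem 6.1.

### C.1 A norm on trajectories

Let $A_t=H+\gamma_tI$ and $\mathsf R_t=\gamma_tA_t^{-1}$. The matrices $\mathsf R_t$ commute and have unit row sums, and they are entrywise nonnegative by the maximum principle. They are the random-walk kernels of Anonymous (2026), evaluated at $u^\star$.

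For a finitely supported sequence $\phi=(\phi_1,\phi_2,\dots)$ of edge vectors, define

$$F_0=0,\qquad F_t=\mathsf R_tF_{t-1}+A_t^{-1}\Gamma\phi_t,\qquad M(\phi)=\sup_t\|F_t\|_\infty.\tag{19}$$

Taking the infimum over finitely supported decompositions, set

$$\mathbf N(\phi)=\inf\Big\{M(\phi')+\sum_tN(\phi_t''):\phi=\phi'+\phi''\Big\}.$$

As in Section A, $\mathbf N$ is homogeneous, subadditive and monotone, and it satisfies $\mathbf N(xy)^2\le\mathbf N(x^2)\mathbf N(y^2)$. Finite lists are padded with zeros.

**Lemma C.1.** *(a) Delaying a sequence gives $\mathbf N(0,\phi_1,\phi_2,\dots)\le2q\,\mathbf N(\phi)$.*

*(b) Suppose that $A_t\epsilon^t=\gamma_t\epsilon^{t-1}+B^\top W\phi_t$ for $1\le t\le n$, and let $\mu=\|\epsilon^0\|_\infty+\mathbf N(\phi_1,\dots,\phi_n)$. Then*

$$\max_{0\le t\le n}\operatorname{osc}(\epsilon^t)\le3\mu,\qquad\mathbf N\big((B\epsilon^1)^2,\dots,(B\epsilon^n)^2\big)\le8\mu^2 .$$

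*Proof.* (a) Delay does not change $\sum_tN(\phi_t'')$, so it suffices to treat $M$. We have $F_t=\sum_{s\le t}P_{t,s}\Gamma\phi_s$, where $P_{t,s}=\gamma_s^{-1}\mathsf R_t\cdots\mathsf R_s$. With $\alpha=\gamma_{t+1}/\gamma_s\in(0,1]$, the resolvent identity gives

$$\mathsf R_{t+1}=[\alpha I+(1-\alpha)\mathsf R_{t+1}]\,\mathsf R_s .$$

Since $\gamma_{t+1}\le\gamma_{s+1}$ and $\gamma_s\le q\gamma_{s+1}$, we obtain, entrywise,

$$P_{t+1,s+1}=\frac{\gamma_s}{\gamma_{s+1}}[\alpha I+(1-\alpha)\mathsf R_{t+1}]P_{t,s}\le(I+q\mathsf R_{t+1})P_{t,s}.$$

For the delayed sequence, the function in (19) at time $t+1$ is thus at most $(I+q\mathsf R_{t+1})F_t$. Its maximum is at most $(1+q)M(\phi)\le2qM(\phi)$.

(b) Fix a decomposition $\phi=\phi'+\phi''$. It suffices to prove the bounds with $\mu$ replaced by $\|\epsilon^0\|_\infty+M(\phi')+\sum_tN(\phi''_t)$, and we use $\mu$ for this number below. Let $F_t$ be given by (19) for $\phi'$.

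Set $k_0=\epsilon^0$. For $t\ge1$, let $k_t$ be $T\phi_t''$ shifted so that $\|k_t\|_\infty\le N(\phi_t'')/2$, which Proposition 4.1 permits. Define

$$h_t=\epsilon^t-k_t,\qquad g_t=h_{t-1}+k_{t-1}-k_t,\qquad\Lambda_t=\sum_{s=1}^t\|k_{s-1}-k_s\|_\infty .$$

Then $h_0=0$, $\Lambda_t+M(\phi')\le\mu$, and

$$A_th_t=\gamma_tg_t+B^\top W\phi_t'.\tag{20}$$

Induction gives $|g_t|\le\Lambda_t+F_{t-1}\le\mu$ and $|h_t|\le\Lambda_t+F_t\le\mu$. Since $\operatorname{osc}(k_t)\le\mu$ for $t\ge1$ and $\operatorname{osc}(\epsilon^0)\le2\mu$, the oscillation bound follows.

By (8), (20) and $2h_t(g_t-h_t)\le g_t^2-h_t^2$,

$$\Gamma\big((Bh_t)^2\big)+A_t(h_t^2)\le\gamma_tg_t^2+2\mu\,\Gamma\phi_t' .$$

Also $g_t^2\le h_{t-1}^2+2\mu(\Lambda_t-\Lambda_{t-1})$. Let $\widetilde F_t$ be given by (19) for the list $((Bh_t)^2)_{1\le t\le n}$. Applying the nonnegative matrix $A_t^{-1}$ yields

$$\widetilde F_t+h_t^2\le\mathsf R_t(\widetilde F_{t-1}+h_{t-1}^2)+2\mu(\Lambda_t-\Lambda_{t-1})+2\mu A_t^{-1}\Gamma\phi_t' .$$

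By induction, $\widetilde F_t+h_t^2\le2\mu(\Lambda_t+F_t)\le2\mu^2$ for $t\le n$. After time $n$, $\|\widetilde F_t\|_\infty$ does not increase. Hence this list has $M$-norm at most $2\mu^2$.

Finally, Proposition 4.1 gives $\sum_{t\ge1}N((Bk_t)^2)\le2\sum_tN(\phi_t'')^2\le2\mu^2$. The inequality $(B\epsilon^t)^2\le2(Bh_t)^2+2(Bk_t)^2$ now gives the bound $8\mu^2$. □

### C.2 Stability and convergence

*Proof of Theorem 6.1.* By (13), the errors satisfy the recursion of Lemma C.1(b) with $\phi_t=\psi^{t-1}-\theta^{t-1}\Delta^t$. We prove by induction that

$$\mu_n:=\|\epsilon^0\|_\infty+\mathbf N(\phi_1,\dots,\phi_n)\le4a .$$

Since $\epsilon^0$ has mean zero, $\mu_0\le\operatorname{osc}(\epsilon^0)\le a$. Suppose that $\mu_{n-1}\le4a$. For $t<n$, Lemma C.1(b) gives $\delta(u^t)\le12a\le0.03$, and hence $v^t\le\frac34(\Delta^t)^2$. Separating the first entry and applying both parts of the lemma to the rest, we obtain

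$$s:=\mathbf N(v^0,\dots,v^{n-1})\le S(u^0)+2q\cdot\tfrac34\cdot8(4a)^2\le S(u^0)+\tfrac a2\le\tfrac3{800}.$$

Lemma B.1, the Cauchy–Schwarz inequality for $\mathbf N$, and Lemma C.1(b) then give

$$\mu_n\le\operatorname{osc}(\epsilon^0)+1.3s+\sqrt{2.6s}\,\sqrt8\,\mu_n\le2a+\tfrac12\mu_n .$$

This closes the induction and proves $\operatorname{osc}(\epsilon^t)\le12a$ for all $t$.

For the rate, write $\delta=\delta(u^{t-1})\le0.03$. Lemma B.1 gives $|\psi^{t-1}|\le\delta|\Delta^{t-1}|$ and $|\theta^{t-1}|\le2\delta$. Take the inner product of (13) with $2\epsilon^t$ and use $2xy\le x^2+y^2$ to obtain

$$(2-5\delta)\|\epsilon^t\|_\star^2+\gamma_t\|\epsilon^t\|_2^2\le\delta\|\epsilon^{t-1}\|_\star^2+\gamma_t\|\epsilon^{t-1}\|_2^2 .$$

The left side is at least $E_t$. The iteration preserves the mean, so $\|\epsilon^{t-1}\|_\star^2\ge\lambda_2\|\epsilon^{t-1}\|_2^2$. Since $(\gamma_t+\delta\lambda)/(\gamma_t+\lambda)$ decreases in $\lambda$, we obtain (7).

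The factor in (7) is at most $(\gamma_1+0.03\lambda_2)/(\gamma_1+\lambda_2)<1$. Thus the convergence is linear and $\delta(u^t)\to0$. If also $\gamma_t\to0$, the factor tends to zero. The convergence is then superlinear, because $\|\epsilon^t\|_\star^2\le E_t\le(1+\gamma_1/\lambda_2)\|\epsilon^t\|_\star^2$.

Finally, if $\operatorname{osc}(\epsilon^0)\le\rho(K,c_\star)/(500q)$, then (3) gives $a\le(500q)^{-1}+2(500q)^{-2}\le(400q)^{-1}$. □
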